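# Betting at Fitted Odds in Classifier Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sample test E-C2ST mixes each prediction of a classifier with a null model fitted to the very labels being scored. We ask what this reuse costs when the mixing weight may change from one observation to the next. For $K$ classes and a batch of size $N$, dividing the weight on the null by $1+(K-1)/(2N)$ always gives an e-variable, and the constant is optimal. Without a correction, the worst-case mean tends to $2^{(K-1)/2}$, and the sequential test can have type I error one. When the null is refitted on the whole stream, an integral test identifies exactly which penalties restore anytime validity. The price is $\tfrac12\log\log N$ nats to first order, for every $K$. We also treat four other exponential families and arbitrary convex nulls.

## 1 Introduction

A classifier two-sample test attaches to each observation $X_n$ a label $Y_n$ recording its population, and tests
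$$H_0:\ X\perp\!\!\!\perp Y\qquad\text{vs.}\qquad H_A:\ X\not\perp\!\!\!\perp Y .$$
Let $r_n$ be the predicted distribution of $Y_n$, and let $\lambda_n\in[0,1]$ be a mixing weight. If the class proportions $q$ were known, then
$$E_N(q)=\prod_{n=1}^N\Big(\lambda_n+(1-\lambda_n)\frac{r_n(Y_n)}{q(Y_n)}\Big)$$
would be a test supermartingale. It is the wealth of a gambler who keeps a fraction $\lambda_n$ in cash and stakes the rest according to $r_n$.

In E-C2ST, Pandeva et al. (2024) replace $q$ by the maximum likelihood estimate (MLE) $\hat q_N$, the label frequencies of the batch. The split likelihood ratio argument justifies this when all weights are zero, and convexity justifies mixing once for the whole batch. However, the objective with which they tune the weight (their Section 5) mixes inside every factor, which gives
$$\hat E_N:=E_N(\hat q_N).$$
Here the effective prediction $\lambda_n\hat q_N+(1-\lambda_n)r_n$ has seen the test labels, so neither argument applies. This raises our question: *how much can a gambler gain under the null if the odds are fitted after the bets are placed?*

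**Related work.** Wasserman et al. (2020) fit the null on exactly the observations being scored, in both their split and their running-MLE tests; see also Ramdas et al. (2022). The numerator must then learn the $d$ null parameters itself, which typically costs $\frac d2\log N$ nats (Hao and Grünwald, 2024).

The sequential classifier tests of Lhéritier and Cazals (2018) and Podkopaev and Ramdas (2023) use known class proportions. The latter updates its weight after every observation. Turner et al. (2024) and Ramdas (2026) instead bet on the features given the sampling design, and Ramdas attains the optimal first-order growth rate. Ming et al. (2026) choose a common weight in hindsight, for factors that are already valid. We know of no validity result for a fitted null combined with arbitrary predictable weights.

**Contributions.** Section 3 gives the optimal correction for one batch and the limiting inflation without it. Section 4 contains the main result, a necessary and sufficient condition on the penalty that makes $(\hat E_N)$ anytime valid. Section 5 treats other null models. All validity guarantees hold in finite samples. Proofs are in Appendix A.

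## 2 Mixing with the Fitted Null

### 2.1 Notation

Labels take $K\ge2$ values, and $d=K-1$. Under the null, conditionally on all features and algorithmic randomness, the labels are i.i.d. with an unknown law $q$.

A *strategy* chooses $(\lambda_n,r_n)$ from the features, that randomness and $Y_1,\dots,Y_{n-1}$. An *e-variable* is a nonnegative statistic with mean at most one under every null distribution. An *e-process* has this property at every bounded stopping time. It therefore ever reaches $1/\alpha$ with probability at most $\alpha$.

### 2.2 Common and Varying Weights

The published algorithm holds the weight and the classifier fixed within a batch. This is safe for i.i.d. features, by an argument in the spirit of Turner et al. (2024).

**Proposition 2.1.** *Suppose the $X_n$ are i.i.d. and independent of the labels. If $\lambda_n=\lambda$ and $r_n=r(\cdot\mid X_n)$ for a fixed weight and classifier, then $\mathbb E\hat E_N\le1$.*

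The conclusion fails when the weights vary. In the next two examples the labels are fair coin flips.

**Example 2.2 (Fixed weights).** Let $N=3$, $(\lambda_1,\lambda_2,\lambda_3)=(0,0,1)$, $r_1=\delta_0$ and $r_2=\delta_1$. Then $\hat E_3=\frac92\mathbf 1\{Y_1=0,Y_2=1\}$, which has mean $9/8$.

**Example 2.3 (Online weights).** In each batch of size $N\ge3$, stake nothing on the first $N-1$ labels. If they all agree, stake a quarter of the wealth on the opposite label. This bet multiplies wealth by $(N+3)/4\ge3/2$ or by $3/4$, with equal probability. Thus $\mathbb E\log\hat E_N>0$, and the product over batches tends to infinity almost surely. The type I error is one at every level.

## 3 Fitting the Null on Each Batch

We restore validity by discounting the cash:
$$\hat E_N^{(c)}=\prod_{n=1}^N\Big(\frac{\lambda_n}{1+c/N}+(1-\lambda_n)\frac{r_n(Y_n)}{\hat q_N(Y_n)}\Big).$$
The split likelihood ratio, which has $\lambda_n\equiv0$, is unchanged.

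**Theorem 3.1 (Optimal discount).**

*(a) For every $N$ and every strategy, $\hat E_N^{(d/2)}$ is an e-variable. In particular, $\mathbb E_q\hat E_N\le e^{d/2}$.*

*(b) If $c<d/2$ and $q$ has full support, then for all large $N$ some strategy has $\mathbb E_q\hat E_N^{(c)}>1$.*

**Theorem 3.2 (Inflation without a discount).** *If $q$ has full support, then*
$$\lim_{N\to\infty}\ \sup_{\text{strategies}}\mathbb E_q\hat E_N=2^{d/2}.$$

Applying Theorem 3.1(a) conditionally on earlier batches, followed by Ville's inequality, gives a test that permits fully online learning.

**Corollary 3.3 (Batch-wise anytime type I error control).** *Under the null, the running product of the statistics $\hat E^{(d/2)}$ over successive batches ever reaches $1/\alpha$ with probability at most $\alpha$. The class proportions may differ between batches.*

## 4 Fitting the Null on the Whole Stream

By Wilks' theorem, the split likelihood ratio loses about $d/2$ nats each time it refits the null on a new batch. When $q$ is constant, it is natural to use all the labels and monitor $(\hat E_N)_{N\ge1}$ directly. Every past bet is then re-evaluated whenever the MLE moves.

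The following deterministic inequality controls this re-evaluation. Whatever is gained on the observations that were bet on is at most the square root of the generalized likelihood ratio of the others.

**Lemma 4.1 (Square-root inequality).** *For every label sequence, every $S\subseteq\{1,\dots,N\}$ and every $q$ with full support,*
$$\prod_{n\in S}\frac{q(y_n)}{\hat q_N(y_n)}\le\Big(\max_p\prod_{n\notin S}\frac{p(y_n)}{q(y_n)}\Big)^{1/2}.$$

For a nondecreasing penalty $g:\mathbb N\to[e,\infty)$, put
$$\Sigma_d(g)=\sum_{i\ge0}\frac{(\log g(2^i))^{d/2}}{g(2^i)^2}.$$

**Theorem 4.2 (Integral test for anytime validity).**

*(a) There is a constant $C_K$, depending only on $K$, such that if $\Sigma_d(g)<\infty$, then for every strategy*
$$\frac{\hat E_N}{(1+C_K\Sigma_d(g))\,g(N)}$$
*is an e-process.*

*(b) If $\Sigma_d(g)=\infty$ and $q$ has full support, then the supremum of $\mathbb E_q[\hat E_\tau/g(\tau)]$ over strategies and bounded stopping times is infinite.*

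For example, a penalty of order $(\log N)^{1/2}(\log\log N)^\beta$ works if and only if $\beta>(K+1)/4$. For two samples the threshold is $3/4$.

**Remark 4.3 (An explicit penalty).** With $i=\lfloor\log_2N\rfloor$, the process $\hat E_N/(e^d(i+1)(i+2))$ is also an e-process. This penalty grows faster but has a small, explicit constant.

**Remark 4.4 (Growth under the alternative).** Let the pairs $(X_n,Y_n)$ be i.i.d., with a label marginal $q$ of full support. Comparing factors shows that $\hat E_N$ and $E_N(q)$ differ by a factor of at most $\exp(N\max_a|\log(\hat q_N(a)/q(a))|)=e^{o(N)}$, almost surely. So every strategy keeps the growth rate it would have with known class proportions.

The usual e-process $\inf_pE_N(p)$ lacks this property. Consider a classifier that abstains outside a region $A$ and, inside $A$, stakes everything according to $r=P(Y\in\cdot\mid X\in A)$, assumed to have full support. Then $\inf_pE_N(p)\le E_N(r)=1$ for all $N$, whereas $N^{-1}\log\hat E_N\to P(X\in A)\,\mathrm{KL}(r\|q)$.

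## 5 Other Null Models

We now let the $Y_n$ be general i.i.d. responses, the $r_n$ predictable densities, and $\hat q_N$ the MLE in the null model.

**Theorem 5.1.** *Let the null be the Gaussian, Poisson, gamma or inverse Gaussian family, with unknown mean and known dispersion parameter. Then Lemma 4.1 holds, with the maximum taken over the family. Theorem 4.2(a) holds with $\Sigma_2(g)$ and an absolute constant. In particular, a penalty of $(\frac12+o(1))\log\log N$ nats suffices.*

For weights fixed in advance, there is a guarantee that does not depend on the dimension.

**Theorem 5.2 (Convex nulls).** *Let the null be a convex set of densities whose MLE exists almost surely, with finite values at the data. For deterministic weights,*
$$\prod_{n=1}^N\Big(\lambda_n+(1-\lambda_n)\Big(\frac{r_n(Y_n)}{\hat q_N(Y_n)}\Big)^{1/2}\Big)$$
*is an e-variable. With any exponent above $1/2$, the mean is unbounded over such models, sample sizes and strategies.*

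Take weight one on a training set and weight zero on a test set. The theorem then says that, at the cost of a square root, a split likelihood ratio test may fit a convex null on all the data.

## 6 Discussion

The cost of fitted odds comes from the observations that the gambler watches without betting. They reveal the direction in which the MLE will err. Within one batch this information is worth a constant factor, and along a stream it is worth roughly $\sqrt{\log N}$.

**Finite-sample constants.** Theorems 3.1 and 3.2 place the largest possible mean of $\hat E_N$, over all $N$ and $q$, between $2^{d/2}$ and $e^{d/2}$. We have not determined it exactly, and we have not optimized $C_K$.

**Fixed features.** We do not know whether Proposition 2.1 holds conditionally on arbitrary features. The discounted statistic is valid in that setting.

## Appendix A: Proofs

**Proof of Proposition 2.1.** Let $p=\lambda\hat q_N+(1-\lambda)\mathbb E\,r(\cdot\mid X)$, which is a probability vector. Given the labels, the factors of $\hat E_N$ are independent, so its conditional mean is $\prod_np(Y_n)/\hat q_N(Y_n)$. This is at most one because $\hat q_N$ maximizes the likelihood. ∎

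### A.1 Auxiliary Lemmas

We condition on the features and algorithmic randomness, so that strategies depend only on past labels. Expectations at bounded stopping times are then polynomials in $q$. By continuity, we may assume that $q$ has full support. Write $\|v\|_q^2=\sum_av_a^2/q_a$.

We use a version of Doob's (1936) optional skipping. Take a *tape* $Z_1,Z_2,\dots$ of i.i.d. draws from $q$, and define a law $Q$ as follows. At step $n$, with probability $\lambda_n$ we *pass* and set $Y_n$ to the next unused tape symbol. Otherwise we *bet* and draw $Y_n$ from $r_n$. Given the history, the unused symbols remain i.i.d. with law $q$.

Let $S_N$ be the set of betting steps up to time $N$, and put
$$m_N=N-|S_N|,\qquad G_N=\prod_{n\in S_N}\frac{q(Y_n)}{\hat q_N(Y_n)} .$$
By construction,
$$Q(Y_{1:N}=y,\ S_N=S)=\prod_{n\notin S}\lambda_nq(y_n)\prod_{n\in S}(1-\lambda_n)r_n(y_n).$$
Expanding the product in $\hat E_N^{(c)}$ therefore gives, for every event $B$ determined by $Y_{1:N}$,
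$$\mathbb E_q[\mathbf 1_B\hat E_N^{(c)}]=\mathbb E_Q[\mathbf 1_B(1+c/N)^{-m_N}G_N].\tag{1}$$

Let $u_m$ be the empirical distribution of $Z_{1:m}$. For $M\ge1$, define
$$L_m=m\,\mathrm{KL}(u_m\|q),\qquad V_m^M=\max_p\ e^{-M\,\mathrm{KL}(p\|q)}\prod_{i\le m}\frac{p(Z_i)}{q(Z_i)},$$
so that $V_0^M=1$. Since $\prod_{n\le N}q(Y_n)/\hat q_N(Y_n)=e^{-N\mathrm{KL}(\hat q_N\|q)}$, the choice $p=\hat q_N$ yields
$$G_N\le V^M_{m_N}\qquad\text{whenever }M\le N.\tag{2}$$

The mean of $V_m^M$ is a Shtarkov sum with a luckiness function (Grünwald, 2007). We bound it one step at a time, as in sequential normalized maximum likelihood (Kotłowski and Grünwald, 2011).

**Lemma A.1.** $V_m^M\le\mathbb E[V_{m+1}^M\mid Z_{1:m}]\le\big(1+\frac d{2M}\big)V_m^M.$

*Proof.* Write $V_m^M=\max_pe^{F(p)}$. The conditional mean equals $\sum_a\max_pp_ae^{F(p)}$. Inserting a maximizer $p^*$ of $F$ proves the lower bound.

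The point $p^*$ is interior, because entropy has infinite inward derivative at the boundary. The function $F(p)+M\,\mathrm{KL}(p\|p^*)$ is a log-likelihood plus a linear function, so it is concave. It is also stationary at $p^*$. Hence
$$F(p)\le F(p^*)-M\,\mathrm{KL}(p\|p^*).$$
Fix $a$, and put $s=p_a^*$ and $b=s+(1-s)/(2M)$. The numbers $b$ sum over $a$ to $1+d/(2M)$, so it suffices to prove $p_ae^{-M\mathrm{KL}(p\|p^*)}\le b$.

We have $p_a\le be^{p_a/b-1}$. With $y=Mb$, the Gibbs variational formula gives
$$\max_p\{p_a/b-M\,\mathrm{KL}(p\|p^*)\}=M\log\big(1+s(e^{1/y}-1)\big).$$
It remains to show that this is at most one, that is, $s(e^{1/y}-1)\le e^{1/M}-1$. Write
$$\frac1{e^{1/y}-1}=y-\frac12+\eta(y),\qquad \eta(y)=\frac12\coth\frac1{2y}-y .$$
The function $\eta$ is positive and decreasing, since $\coth t-1/t$ increases from zero. As $y\le M$ and $y-\frac12=s(M-\frac12)$,
$$\frac1{e^{1/y}-1}\ge s\Big(M-\frac12+\eta(M)\Big)=\frac s{e^{1/M}-1}.\qquad∎$$

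**Lemma A.2.** *There is a constant $C'_K$ such that, for all $q$, $M\ge1$ and $x\ge0$,*
$$P(\exists\, m\in[M,2M]:L_m\ge x)\le C'_K(1+x)^{d/2}e^{-x}.$$

*Proof.* It suffices to bound the probability that some $m\in[M,2M]$ has $L_m\in[x,x+1]$, and then to sum over unit intervals.

For a probability vector $u$, let $v_a=\lceil\sqrt{Mu_a}\rceil$ and $p^v_a=v_a^2/\sum_bv_b^2$. Using $\log t\le t-1$, and summing over the support of $u$,
$$M\,\mathrm{KL}(u\|p^v)=\sum_aMu_a\log\frac{Mu_a}{v_a^2}+M\log\frac{\sum_av_a^2}M\le\sum_a\frac{(v_a^2-Mu_a)^2}{v_a^2}\le4K.$$

We count the vectors $v$ that arise from $u$ with $M\,\mathrm{KL}(u\|q)\le x+1$. Since $\sum_a(\sqrt{u_a}-\sqrt{q_a})^2\le\mathrm{KL}(u\|q)$, each $v_a$ takes at most $2\sqrt{x+1}+2$ values.

Suppose that $u$ and $u'$ both have a largest coordinate at $a$, and give the same $v_b$ for all $b\ne a$. Then $M|u_a-u'_a|\le2d\sqrt M$ and $u_a,u_a'\ge1/K$. It follows that $|\sqrt{Mu_a}-\sqrt{Mu_a'}|\le d\sqrt K$. The number of vectors is therefore at most
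$$K(d\sqrt K+2)(2\sqrt{x+1}+2)^d .$$

If $L_m\in[x,x+1]$ for some $m\in[M,2M]$, then one of these vectors satisfies
$$\prod_{i\le m}\frac{p^v(Z_i)}{q(Z_i)}=e^{L_m-m\mathrm{KL}(u_m\|p^v)}\ge e^{x-8K}.$$
Ville's inequality and a union bound finish the proof. ∎

All three lower bounds in Sections 3 and 4 use the following strategy.

**Lemma A.3.** *Fix $q$ with full support. Suppose nothing is staked on the first $m$ labels, and their counts are $mq+\Delta$ with $\|\Delta\|_q\le N^{3/5}$. Suppose also that $k=N-m\ge N^{3/4}/2$. For large $N$, there is a continuation of the strategy with*
$$\log\mathbb E_q[\hat E_N\mid Y_{1:m}]=\frac{\|\Delta\|_q^2}{2(N+m)}+O(N^{-1/5}),$$
*uniformly in $m$ and $\Delta$.*

*Proof.* Choose integer counts $Nq+\delta$ with total $N$, where $\delta=\frac N{N+m}\Delta+O(1)$. The integer vector $j=kq+\delta-\Delta$ has total $k$, and is nonnegative for large $N$.

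Fix a string with counts $j$, and stake everything on its successive symbols. The wealth is zero unless this string occurs, so the logarithm of the conditional mean is
$$-\sum_aj_a\log\Big(1+\frac{\delta_a}{Nq_a}\Big)=\frac1N\sum_a\frac{\Delta_a\delta_a}{q_a}-\frac{N+m}{2N^2}\|\delta\|_q^2+O(N^{-1/5}).$$
Here we used $\sum_a\delta_a=0$ and $\delta=O(N^{3/5})$. Substituting the value of $\delta$ gives the claim. ∎

### A.2 One Batch

**Proof of Theorem 3.1.** (a) Put $\rho=(1+\frac d{2N})^{-1}$. At each step, the process $\rho^{m_n}V^N_{m_n}$ either stays put or reads a fresh tape symbol. By Lemma A.1 it is a $Q$-supermartingale starting at one. Now apply (1) and (2). The second assertion follows from $\hat E_N\le\rho^{-N}\hat E_N^{(d/2)}$.

(b) Use Lemma A.3 with $m/N\to t\in(0,1]$, staking nothing if $\Delta$ is too large. By the central limit theorem, $\|\Delta\|_q^2/m$ converges in law to $\chi_d^2$. The discount applies to exactly the first $m$ factors whenever we bet, so Fatou's lemma gives
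$$\liminf_N\mathbb E_q\hat E_N^{(c)}\ge e^{-ct}\,\mathbb E\exp\Big(\frac{t\chi_d^2}{2(1+t)}\Big)=e^{-ct}(1+t)^{d/2}.\tag{3}$$
If $c<d/2$, this exceeds one for small $t$. ∎

**Proof of Theorem 3.2.** The lower bound is (3) with $c=0$ and $m=N-\lceil N^{3/4}\rceil$.

For the upper bound, (1), (2) and the submartingale property in Lemma A.1 give
$$\mathbb E_q\hat E_N\le\mathbb E_QV^N_{m_N}\le\mathbb EV_N^N.$$
We have $\log V_N^N=L_N-NJ(u_N)$, where
$$J(u)=\min_p\{\mathrm{KL}(u\|p)+\mathrm{KL}(p\|q)\}.$$
A minimizer satisfies $\mathrm{KL}(p\|q)\le\mathrm{KL}(u\|q)$, so $\|p-q\|_q=O(\|u-q\|_q)$. Taylor expansion then gives $J(u)=\frac14\|u-q\|_q^2+O(\|u-q\|_q^3)$. Hence $V_N^N$ converges in law to $e^{\chi_d^2/4}$, which has mean $2^{d/2}$.

By Pinsker's inequality, $J(u)\ge\frac14\|u-q\|_1^2\ge\frac14q_{\min}\mathrm{KL}(u\|q)$. Thus $V_N^N\le e^{(1-q_{\min}/4)L_N}$, which is uniformly integrable by Lemma A.2. So the means converge as well. ∎

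### A.3 The Whole Stream

**Proof of Lemma 4.1.** Let $f=|S|/N$. If $f\in\{0,1\}$, the left side is at most one and the claim holds. Otherwise, let $x$ and $u$ be the empirical distributions on $S$ and on its complement. Put
$$p_s=(1-s)u+sx,\qquad h(s)=\sum_ap_s(a)\log p_s(a),\qquad f^*=\frac{2f}{1+f},$$
omitting labels that do not occur. Then $\hat q_N=p_f$, and $\sum_ax_a\log p_f(a)=h(f)+(1-f)h'(f)$.

Take the logarithm of the ratio of the left side to the right side, and divide by $N$. The terms containing $q$ add up to $\frac{1+f}2\sum_ap_{f^*}(a)\log q_a$, which is largest at $q=p_{f^*}$. The whole expression is thus at most
$$\Lambda[h]=\frac{1+f}2h(f^*)-f\big(h(f)+(1-f)h'(f)\big)-\frac{1-f}2h(0).$$

The functional $\Lambda$ vanishes on affine functions. Taylor's formula about $f$ therefore gives $\Lambda[h]=\int_0^{f^*}\kappa(s)h''(s)\,ds$, where
$$\kappa(s)=\begin{cases}-\frac{1-f}2\,s,&s<f,\\[2pt] \frac{1+f}2\,(f^*-s),&s>f.\end{cases}$$
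Direct substitution shows that $\Lambda$ also vanishes on $1/(1-s)$. Hence $\int_0^{f^*}\kappa(s)(1-s)^{-3}ds=0$.

The function
$$w(s)=(1-s)^3h''(s)=(1-s)^2\sum_a\frac{(x_a-u_a)^2}{u_a+x_as/(1-s)}$$
is nonincreasing, while $\kappa$ changes sign from negative to positive at $f$. Consequently,
$$\Lambda[h]=\int_0^{f^*}\frac{\kappa(s)}{(1-s)^3}\big(w(s)-w(f)\big)\,ds\le0.\qquad∎$$

**Proof of Theorem 4.2(a).** Let $\tau$ be a bounded stopping time, and write $g_i=g(2^i)$. Sum (1) over the events $\{\tau=N\}$. Lemma 4.1 gives $G_\tau\le e^{L_{m_\tau}/2}$, with $L_0=0$. Since $m_\tau\le\tau$ and $g$ is nondecreasing,
$$\begin{aligned}\mathbb E_q\frac{\hat E_\tau}{g(\tau)}=\mathbb E_Q\frac{G_\tau}{g(\tau)}&\le\mathbb E\max\Big\{1,\ \sup_{m\ge1}\frac{e^{L_m/2}}{g(m)}\Big\}\\&\le1+\sum_{i\ge0}\int_1^\infty P\big(\exists\, m\in[2^i,2^{i+1}]:L_m\ge2\log(g_it)\big)\,dt.\end{aligned}$$
Because $\log g_i\ge1$, Lemma A.2 bounds the $i$-th integral by
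$$C'_K\frac{(\log g_i)^{d/2}}{g_i^2}\int_1^\infty\frac{(3+2\log t)^{d/2}}{t^2}\,dt.$$
Summing over $i$ proves the claim. ∎

**Proof of Theorem 4.2(b).** We use two classical results about standard Brownian motion $B$ in $\mathbb R^d$.

* *Kolmogorov's test* (Itô and McKean, 1965, §4.12). If $\varphi>0$ is nondecreasing and $\int^\infty\varphi(t)^de^{-\varphi(t)^2/2}\,dt/t=\infty$, then almost surely $|B_t|\ge\sqrt t\,\varphi(t)$ for arbitrarily large $t$.
* *Strong approximation* (Einmahl, 1989). The partial sums $T_m$ of bounded, centered i.i.d. vectors with identity covariance can be coupled with $B$ so that $|T_{\lceil t\rceil}-B_t|=o(t^{1/4})$ almost surely.

Let $mq+\Delta_m$ be the counts of the first $m$ labels. On the $d$-dimensional space $\{v:\sum_av_a=0\}$ with norm $\|\cdot\|_q$, the process $\Delta_m$ is such a partial sum.

For $A\ge1$, take $\varphi(t)^2=4\log(Ag_{i+2})$ on $(2^i,2^{i+1}]$. The integral in Kolmogorov's test diverges because $\Sigma_d(g)=\infty$. Strong approximation and the law of the iterated logarithm give $\|\Delta_{\lceil t\rceil}\|_q^2/\lceil t\rceil-|B_t|^2/t\to0$. As $A$ is arbitrary,
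$$\limsup_{m\to\infty}\Big(\frac{\|\Delta_m\|_q^2}{4m}-\log g(2m)\Big)=\infty\quad\text{almost surely}.$$

Now fix $A$ and a large $m_0$. Let $\sigma$ be the first $m\ge m_0$ such that
$$4m\log(Ag(2m))\le\|\Delta_m\|_q^2\le m^{6/5}.$$
The upper inequality holds eventually, so $\sigma$ is almost surely finite. Stake nothing up to time $\sigma$, and then follow Lemma A.3 with horizon $\tau=\sigma+\lceil\sigma^{3/4}\rceil\le2\sigma$. We have
$$\frac{\|\Delta_\sigma\|_q^2}{2(\tau+\sigma)}=\frac{\|\Delta_\sigma\|_q^2}{4\sigma}-O(\sigma^{-1/20}).$$
For large $m_0$, it follows that $\mathbb E_q[\hat E_\tau/g(\tau)]\ge A/2$. By monotone convergence on the events $\{\tau\le T\}$, the bounded stopping time $\tau\wedge T$ achieves at least $A/3$ for large $T$. Since $A$ is arbitrary, the supremum is infinite. ∎

**Proof of Remark 4.3.** Put $M=2^i$. On the event $\{M\le\tau<2M\}$, inequality (2) gives
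$$G_\tau\le e^d\Big(1+\frac d{2M}\Big)^{-m_\tau}V_{m_\tau}^M.$$
By (1), Lemma A.1 and optional stopping, this event contributes at most $e^d$ to $\mathbb E_q\hat E_\tau$. Finally, $\sum_{i\ge0}1/((i+1)(i+2))=1$. ∎

### A.4 Other Null Models

**Proof of Theorem 5.1.** The variance functions of the four families are proportional to $\mu^\gamma$, with $\gamma=0,1,2,3$. Let $\phi''$ be the reciprocal of the variance function. Up to a term free of $\mu$, the log-likelihood per observation of a sample with mean $x$ is $\phi(\mu)+\phi'(\mu)(x-\mu)$. Its maximum is $\phi(x)$, where we allow the Poisson mean zero.

Let $x$ and $u$ be the sample means on $S$ and on its complement. If $x=u$, the pooled MLE is also the MLE on $S$, and the inequality is immediate. Otherwise, the proof of Lemma 4.1 applies with $h(s)=\phi((1-s)u+sx)$. Indeed, $(1-s)^3h''(s)$ is proportional to
$$(1-s)^{3-\gamma}\Big(u+\frac{xs}{1-s}\Big)^{-\gamma},$$
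which is nonincreasing because $u,x\ge0$ when $\gamma>0$.

We replace Lemma A.2 by the peeling argument of Garivier and Cappé (2011). In a one-parameter exponential family, the maximal Chernoff bound states that
$$P(\exists\, m\ge M:L_m\ge my)\le2e^{-My}.$$
For $z\ge1$, the probability that $L_m\ge z$ somewhere in $[M,(1+1/z)M]$ is therefore at most $2e^{1-z}$. At most $\lceil z\rceil$ such intervals cover $[M,2M]$. This gives the bound of Lemma A.2 with $d=2$ and an absolute constant. Identity (1) holds with densities, so the proof of Theorem 4.2(a) applies. ∎

**Proof of Theorem 5.2.** Let $p$ be any density in the model. Differentiating the log-likelihood along the segment from $\hat q_N$ to $p$ gives the first-order condition (Lindsay, 1983)
$$\sum_n\frac{p(Y_n)}{\hat q_N(Y_n)}\le N.\tag{4}$$
The vector of fitted values is unique, by strict concavity. Hence the variables $U_n=q(Y_n)/\hat q_N(Y_n)$ are exchangeable. For a fixed set $S$ of size $k$, Maclaurin's inequality and (4) give
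$$\mathbb E\prod_{n\in S}U_n=\mathbb E\,\binom Nk^{-1}\sum_{|S'|=k}\prod_{n\in S'}U_n\le\mathbb E\Big(\frac1N\sum_nU_n\Big)^k\le1.$$
Iterated conditioning gives $\mathbb E\prod_{n\in S}r_n(Y_n)/q(Y_n)\le1$. By Cauchy–Schwarz, $\prod_{n\in S}(r_n(Y_n)/\hat q_N(Y_n))^{1/2}$ has mean at most one. The statistic in the theorem is a fixed convex combination of these products.

For sharpness, let $q$ put mass $1/N$ on $0$ and spread the rest uniformly over $\{1,\dots,2N\}$. Let the null be the convex hull of $q,\delta_1,\dots,\delta_{2N}$. Stake everything on $Y_1=0$, and nothing afterwards.

With probability at least $1/(eN)$, the first observation is the only zero. On this event, let $D$ be the set of nonzero values observed, so that $q(D)\le1/2$. Applying (4) to each $\delta_j$ with $j\in D$ gives $\hat q_N(D)\ge1-1/N$. If $t$ is the weight of $q$ in $\hat q_N$, then also $\hat q_N(D)\le1-t/2$. Thus $t\le2/N$ and $\hat q_N(0)\le2/N^2$.

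With exponent $s$, the mean of the statistic is therefore at least $(N^2/2)^s/(eN)$. This is unbounded when $s>1/2$. ∎
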